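# The limit of the Le Cam distance between density deconvolution and white noise for light-tailed errors

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62B15, 62G07.

*Key words and phrases.* Deconvolution, Le Cam deficiency, weighted white noise, Poisson process.

**Abstract.** We compare a sample of size $n$ from a convolution $a*x$ with the white noise model with drift $2\sqrt{n\,a*x}$. The error density $a$ has tails $\exp\{-b|t|^p(1+o(1))\}$, $p>1$, and satisfies two regularity conditions. The density $x$ belongs to a convex translation-invariant set, for example an ellipsoid of supersmooth functions, and obeys a bound on the moment of $\exp\{b|t/\sigma|^p\}$. We assume that some density in the set has lighter tails and obeys this bound strictly. We prove that both Le Cam deficiencies converge. Their limits are the deficiencies between an explicit Poisson experiment and an explicit Gaussian experiment, which depend on a single number determined by $p$ and $\sigma$. The limits are continuous in $\sigma$. They vanish for $\sigma\le\sigma_p$, with an explicit $\sigma_p<1$, lie strictly between $0$ and $1$ for $\sigma_p<\sigma<1$, and take the maximal value $1$ for $\sigma\ge1$.

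## 1 Introduction and main results

### 1.1 Introduction

Let $Z_1,\dots,Z_n$ be independent observations with density
$$f(t)=(a*x)(t)=\int a(t-y)x(y)\,dy,$$
where the error density $a$ is known and the density $x$ is not. Denote this experiment by $\mathcal E_n$.

Ermakov [4] studies the convolution equation observed in a noise $\epsilon h(t)\zeta(t)$, where $\zeta$ is stationary Gaussian and $h\in L_2(\mathbb R)$. In Remark 2 of [4] he connects this model with $\mathcal E_n$ through the equation
$$dY(t)=f(t)\,dt+n^{-1/2}f^{1/2}(t)\,dW(t),\tag{1.1}$$
where $W$ is a Wiener process. He observes that many linear estimators behave alike in the two models, and that little else was known about their relation. We determine how far this connection extends to arbitrary procedures and bounded losses.

Taken literally, (1.1) reveals $f$ through the quadratic variation. As in [12], we therefore use its variance-stabilized form
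$$dY(t)=2\sqrt{nf(t)}\,dt+dW(t),\qquad t\in\mathbb R,\tag{1.2}$$
and denote this experiment by $\mathcal G_n$.

For experiments $\mathcal E=\{P_x\}$ and $\mathcal F=\{P'_x\}$ the deficiency is
$$\delta(\mathcal E,\mathcal F)=\inf_T\sup_x\|TP_x-P'_x\|\in[0,1].$$
Here $T$ ranges over Markov kernels and $\|\cdot\|$ is the supremum over events. The deficiency is the worst increase of risk, for losses with values in $[0,1]$, caused by having $\mathcal E$ instead of $\mathcal F$. The larger of the two deficiencies is the Le Cam distance.

For sufficiently smooth densities on $[0,1]$ that are bounded away from zero, the distance between the sample and (1.2) tends to zero (Nussbaum [12]; see also [1], [2]). Mariucci [11] treats densities comparable with a known one. Ray and Schmidt-Hieber found the order of the distance for Hölder classes [13], and proved that it is at least $0.007+o(1)$ if such a class contains sufficiently small densities [14]. Their perturbations have small support, so they are not available in a class of convolutions with a positive kernel.

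Our lower bound starts instead from the sparse mixtures of Ingster [6], who found non-Gaussian limits in testing a normal law against a slightly contaminated one. The constant $\sigma_p$ below corresponds to the break point of the detection boundary in [6] and in Donoho and Jin [3]. For normal errors the value $\sigma=1$ occurs in another question, the comparison of Kullback–Leibler and Hellinger distances (Jia, Polyanskiy and Wu [7]). These results concern pairs of densities. Our purpose is to find the limit of the deficiencies over the whole nonparametric class.

The kernel $a=e^{-g}$ is a positive probability density with $g\in C^2(\mathbb R)$. It satisfies the following conditions.

**A1.** There are $p>1$ and $b>0$ such that $g'(t)\sim bp\operatorname{sgn}(t)|t|^{p-1}$ as $|t|\to\infty$.

**A2.** $|g''(t)|\le C(1+|t|)^{2p-2}$ for all $t$.

### 1.2 Main results. The limit of the deficiencies

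Let $Q$ be a convex translation-invariant set of functions. It may be the set of all densities, or the ellipsoid $\{x:\int B^2(\omega)|X(\omega)|^2d\omega<1\}$ of [4], where $X$ is the Fourier transform of $x$. For $\sigma>0$ and $L>1$, the parameter set of $\mathcal E_n$ and $\mathcal G_n$ is the set $\mathcal X_\sigma$ of densities $x\in Q$ with
$$\int\exp\{b|t/\sigma|^p\}\,x(t)\,dt\le L.\tag{1.3}$$
For the lower bounds we assume the following.

**X.** Some density $x_0\in Q$ satisfies (1.3) with strict inequality and has $\int e^{c|t|^p}x_0(t)\,dt<\infty$ for every $c$.

Put
$$\Gamma(\xi)=|\xi|^p+\sigma^{-p}|1-\xi|^p .$$
If $\sigma<1$, then $\{\Gamma\le1\}=[\xi_\sigma,1]$ with $0<\xi_\sigma<1$, and we set $\theta=\xi_\sigma^{p-1}$. If $\sigma\ge1$, we set $\theta=0$. Thus $\theta$ is a continuous nonincreasing function of $\sigma$.

For $0<\theta<1$, let $\mathcal M(\theta)$ be the set of nonzero finite positive measures on $[\theta,1]$, and put
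$$\lambda_\nu(v)=\int e^{uv}\,\nu(du),\qquad v\in\mathbb R.$$
We define two experiments with parameter $(\nu_1,\nu_2)\in\mathcal M(\theta)^2$.

- In $\mathcal P_\theta$ one observes independent Poisson processes on $\mathbb R$ with intensities $\lambda_{\nu_1}$ and $\lambda_{\nu_2}$.
- In $\mathcal W_\theta$ one observes $dY_i=2\sqrt{\lambda_{\nu_i}}\,dv+dW_i$, $i=1,2$, with independent Wiener processes.

The two components describe the two extremes of the sample. Denote
$$D_1(\theta)=\delta(\mathcal P_\theta,\mathcal W_\theta),\qquad D_2(\theta)=\delta(\mathcal W_\theta,\mathcal P_\theta),\qquad D_1(0)=D_2(0)=1.$$

**Theorem 1.** *Assume A1, A2 and X. Then*
$$\lim_{n\to\infty}\delta(\mathcal E_n,\mathcal G_n)=D_1(\theta),\qquad \lim_{n\to\infty}\delta(\mathcal G_n,\mathcal E_n)=D_2(\theta).$$

**Remark 1.** Under these assumptions the limits do not depend on $L$, on $Q$, or on whether the kernel is supersmooth. We have no closed formula for $D_1$ and $D_2$.

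### 1.3 Main results. Three regimes

Denote
$$\sigma_p=\frac{1-2^{-1/(p-1)}}{\big(1-2^{-p/(p-1)}\big)^{1/p}} .$$
Then $\theta\ge1/2$ if and only if $\sigma\le\sigma_p$.

**Theorem 2.** *The functions $D_1,D_2$ are continuous and nonincreasing on $[0,1)$. They vanish on $[1/2,1)$ and lie strictly between $0$ and $1$ on $(0,1/2)$. Hence, under A1, A2 and X, each limit in Theorem 1*

1. *equals $0$ if $\sigma\le\sigma_p$;*
2. *belongs to $(0,1)$ if $\sigma_p<\sigma<1$;*
3. *equals $1$ if $\sigma\ge1$.*

Above $\sigma_p$, no other Gaussian shift model restores the equivalence.

**Theorem 3.** *Assume A1, A2, X and $\sigma>\sigma_p$. There are $c>0$ and $x_n,x_n'\in\mathcal X_\sigma$ with the following property. For all large $n$, the restriction of $\mathcal E_n$ to $\{x_n,x_n'\}$ is at Le Cam distance at least $c$ from every pair of Gaussian measures with a common covariance.*

This covers the weighted noise of [4], with any weight and correlation function that may depend on $n$ but not on $x$. For normal errors the example is essentially Ingster's [6].

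**Remark 2.** The value $1/2$ has a simple origin. The intensities $e^v$ and $e^v+e^{uv}$ are at infinite Hellinger distance exactly when $u\ge1/2$. A component with $u\ge1/2$ can be recovered from the region where observations are plentiful. A component with $u<1/2$ is visible only in the few extreme observations.

**Example 1.** For the standard normal kernel $p=2$ and $b=1/2$, so
$$\theta=\Big(\frac{1-\sigma^2}{1+\sigma^2}\Big)_+ .$$
Both limits pass continuously from $0$ to $1$ as $\sigma^2$ passes from $1/3$ to $1$. They are the same for the kernel proportional to $(1+|t|)e^{-|t|-t^2/2}$, whose Fourier transform decays only as $\omega^{-4}$.

**Example 2.** Let $Q$ be the ellipsoid of [4], with $B$ even and locally bounded and $\ln B$ regularly varying of index $\beta<p/(p-1)$. Choose $r>p$ with $r/(r-1)>\beta$. By [5, Chapter IV] there is a function $\varphi\ne0$ bounded by $Ce^{-c|t|^r}$ whose Fourier transform is bounded by $Ce^{-c|\omega|^{r/(r-1)}}$. The density proportional to $|\varphi|^2$ obeys bounds of the same form. So X holds if $L$ is large and the constant factor in $B$ is small.

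## 2 Proofs of Theorems

### 2.1 Notation and auxiliary facts

After a change of scale, $b=1$. The letters $C,c$ denote positive constants, and $\Phi$ is the standard normal distribution function.

Let $\lambda$ be an intensity on an interval, a line or a pair of lines. Write $P_\lambda$ for the law of the Poisson process with this intensity and $G_\lambda$ for the law of $dY=2\sqrt\lambda\,dv+dW$. Both models are invariant under smooth monotone changes of variable, with $\lambda$ transformed as a density.

Fix one direction of comparison; all arguments apply to both. The *error* $e_T(\lambda)$ of a kernel $T$ is $\|TP_\lambda-G_\lambda\|$ or $\|TG_\lambda-P_\lambda\|$, according to the direction, and *the observation* is the input of $T$. For a family $F$ of intensities put $\delta(F)=\inf_T\sup_Fe_T$. The corresponding quantities in Theorem 1 are denoted by $\delta_n$ and $D(\theta)$. We identify $(\nu_1,\nu_2)$ with its intensity on a pair of lines.

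We use four standard facts (see [8], [9]).

**Hellinger bound.** Put
$$H^2(\lambda,\mu)=\int(\sqrt\lambda-\sqrt\mu)^2\le\int\min\{|\lambda-\mu|,(\lambda-\mu)^2/\mu\}.$$
The pairs $P_\lambda,P_\mu$ and $G_\lambda,G_\mu$ both have affinity $e^{-H^2/2}$. Hence their total variation distances are at most $H$, and
$$|e_T(\lambda)-e_T(\mu)|\le2H(\lambda,\mu).\tag{2.1}$$

**Splitting.** For a known function $0\le w\le1$, an observation with intensity $\lambda$ is equivalent to two independent ones with intensities $w\lambda$ and $(1-w)\lambda$. For Poisson processes use thinning and superposition. In the Gaussian case use the invertible rotation
$$dY_1=\sqrt w\,dY+\sqrt{1-w}\,dW',\qquad dY_2=\sqrt{1-w}\,dY-\sqrt w\,dW',$$
with $W'$ an independent Wiener process. When kernels are applied to independent parts, the total error is at most the sum of their errors.

**Patching.** This is a simple form of Le Cam's device for joining local kernels. Let $T_k$ be countably many kernels and $U$ an auxiliary random variable. Let $\hat k$, a function of the observation and $U$, estimate a label $k=k(\lambda,U)$. The outputs of $T_{\hat k}$ and $T_k$ can be coupled to agree on $\{\hat k=k\}$, so
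$$e_{T_{\hat k}}(\lambda)\le E\,e_{T_{k(\lambda,U)}}(\lambda)+P(\hat k\ne k).\tag{2.2}$$

**Finite families.** For weights $\alpha_i\ge0$ with sum one, the Hellinger transforms of $\{P_{\lambda_i}\}$ and $\{G_{\lambda_i}\}$ are $e^{-J_P}$ and $e^{-J_G}$, where
$$J_P=\int\Big(\sum\alpha_i\lambda_i-\prod\lambda_i^{\alpha_i}\Big),\qquad J_G=2\int\Big(\sum\alpha_i\lambda_i-\Big(\sum\alpha_i\sqrt{\lambda_i}\Big)^2\Big).\tag{2.3}$$
For samples of size $n$ from densities $\lambda_i/n$, the transform is $(1-J_P/n)^n$. On a fixed finite parameter set, convergence of all transforms is equivalent to convergence in Le Cam distance.

Suppose that $\underline\lambda\le\lambda_i\le\underline\lambda+\sum_j\beta_j$ for all $i$, with a fixed number of functions $\beta_j\ge0$. Then both integrands in (2.3) lie between $0$ and
$$C\sum_j\min\{\beta_j,\beta_j^2/\underline\lambda\}.\tag{2.4}$$

We now describe the tails of $f=a*x$. Put $s=\psi(t)=t(1+t^2)^{(p-1)/2}$, and let $q(s)=f(t)/\psi'(t)$ be the density of $\psi(Z_1)$.

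**Lemma 1.** *Assume A1, A2 and $\sigma<1$. The following statements hold uniformly over densities $x$ satisfying (1.3).*

(a) *$c\le q(0)\le C$, and $|q'|,|q''|\le Kq$ on $\mathbb R$ for some constant $K$.*

(b) *As $t\to\infty$, both $-f'(t)/(pt^{p-1}f(t))$ and $-q'(s)/q(s)$ lie in $[\theta-o(1),1+o(1)]$.*

(c) *There are probability measures $\nu=\nu_{x,s}$ on $[\theta,1]$ such that $q(s-v)/q(s)-\lambda_\nu(v)\to0$ as $s\to\infty$, locally uniformly in $v$.*

*The symmetric statements hold at $-\infty$.*

*Proof.* By (1.3), a fixed bounded interval carries half the mass of $x$. Since $g(t)\sim|t|^p$, the function $f$ is bounded below on compact sets and $f(t)\ge\exp\{-(1+o(1))|t|^p\}$.

For $t>0$ consider the probability measure $\Pi_t(dy)=a(t-y)x(y)\,dy/f(t)$, and put $\xi=(t-y)/t$. Let $O$ be a bounded open neighbourhood of $[\xi_\sigma,1]$ separated from $0$. For any $A,\varepsilon>0$ and large $t$, (1.3) gives
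$$\int_{\xi\notin O}e^{A|\xi|^p}d\Pi_t\le C_\varepsilon\sup_{\xi\notin O}\exp\big\{A|\xi|^p-t^p[(1-\varepsilon)\Gamma(\xi)-1-\varepsilon]\big\}.\tag{2.5}$$
Outside $O$ we have $\Gamma\ge\max(1+c,|\xi|^p)$. So the right side tends to zero if $\varepsilon$ is small.

By A1, A2 and (2.5), for $k=1,2$ and large $t$,
$$|f^{(k)}(t)|/f(t)\le C\int(1+|\xi t|)^{k(p-1)}d\Pi_t\le Ct^{k(p-1)}.$$
On compact sets these ratios are bounded, because $a'$ and $a''$ are bounded. Also $\psi'>0$, $\psi'(t)\sim p|t|^{p-1}$, and $\psi''/\psi'$ and $\psi'''/\psi'$ tend to zero. This gives (a).

Statement (b) follows from $-f'/f=\int g'(\xi t)\,d\Pi_t$, A1 and (2.5).

For (c), put $t_v=\psi^{-1}(s-v)$. Then $t-t_v=v(1+o(1))/(pt^{p-1})$ and
$$f(t_v)/f(t)=\int\exp\{g(t-y)-g(t_v-y)\}\,\Pi_t(dy).$$
The exponent equals $v\xi^{p-1}+o(1)$ uniformly for $\xi\in O$, and it is at most $C(1+|\xi|^{p-1})$ everywhere. Let $\nu$ be the law under $\Pi_t$ of $\bar\xi^{\,p-1}$, where $\bar\xi$ is the point of $[\xi_\sigma,1]$ nearest to $\xi$. Since $O$ is arbitrary and $\psi'(t_v)/\psi'(t)\to1$, (2.5) gives (c). ∎

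### 2.2 Proof of Theorem 1. Lower bound

Denote $m(\nu)=\max\operatorname{supp}\nu$, so that
$$\lambda_\nu(v)=e^{(m(\nu)+o(1))v},\qquad v\to\infty.\tag{2.6}$$
Call a finite set $F\subset\mathcal M(\theta)^2$ *simple* if its members have the form $(\tau_1+\mu_1,\tau_2+\mu_2)$, where

- $\tau_1,\tau_2\ne0$ are common to all members;
- each $\mu_i$ is zero or has $m(\mu_i)<m(\tau_i)/2$.

Put $D_*(\theta)=\sup\delta(F)$, the supremum being over simple sets.

It suffices to take this supremum over measures with finitely many atoms, all in $(\theta,1)$. Indeed, push the measures forward by a finite-valued map into $(\theta,1)$ that moves points by at most $\varepsilon$. For small $\varepsilon$ the set remains simple, and by (2.4) and (2.6) the integrands in (2.3) are bounded by $Ce^{-c|v|}$. Thus both experiments converge as $\varepsilon\to0$.

**Lemma 2.** *Assume A1, A2 and X, with any $\sigma>0$. Let $F$ be a simple set of finitely supported measures on $(\theta,1)$. Then for large $n$ there are densities in $\mathcal X_\sigma$, indexed by $F$, on which $\mathcal E_n$ and $\mathcal G_n$ converge in Le Cam distance to $\{P_\lambda\}_{\lambda\in F}$ and $\{G_\lambda\}_{\lambda\in F}$ respectively.*

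*Proof.* Put $f_0=a*x_0$. Lemma 1 applies to $x_0$ with arbitrarily small $\sigma$, and $\xi_\sigma\to1$ as $\sigma\to0$. Hence
$$-(\ln f_0)'(t)\sim p\operatorname{sgn}(t)|t|^{p-1}.\tag{2.7}$$
Define $\ell\to\infty$ by $nf_0(\ell)=1$, so that $\ell^p\sim\ln n$, and put $\kappa=p\ell^{p-1}$. For an atom $u$ put
$$\xi=u^{1/(p-1)},\qquad \varepsilon_u=\frac{\kappa}{nf_0(\xi\ell)}=n^{\xi^p-1+o(1)}.$$

Given $(\nu_1,\nu_2)\in F$, add to $x_0$ the terms
$$\nu_1(\{u\})\,\varepsilon_u\,x_0\big(t-(1-\xi)\ell\big)$$
over all atoms $u$ of $\nu_1$. Add also the terms obtained from $\nu_2$ by the same construction at the left tail, and divide by the total mass.

The result is a convex combination of translates of $x_0$, so it lies in $Q$. By X and the inequality $|y+z|^p\le(1+\varepsilon)|z|^p+C_\varepsilon|y|^p$, each added term contributes at most $n^{\Gamma(\xi)-1+o(1)}$ to (1.3). Since $\theta<u<1$, we have $\Gamma(\xi)<1$. So the density lies in $\mathcal X_\sigma$ for large $n$.

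The normalization does not affect the limits of (2.3). An atom of $\mu_i$ has $\xi^p<u<1/2$, so $n\varepsilon_u^2\to0$. Omitting these atoms from the normalizing factor therefore changes each intensity by $o(1)$ in $H$. The remaining factor is common to all members and tends to one, and the integrals (2.3) are homogeneous of degree one.

In the variable $v=\kappa(\ell-t)$, an added term at the right tail has intensity $\nu_1(\{u\})\rho_u(v)$, where
$$\rho_u(v)=f_0(\xi\ell-v/\kappa)/f_0(\xi\ell).$$
The term $x_0$ has intensity $\rho_1/\kappa$. By (2.7), $\rho_u(v)\to e^{uv}$ locally uniformly. On the window $|v|\le V$, the term $x_0$ and the left-tail terms tend to zero, so the total intensity tends uniformly to $\lambda_{\nu_1}$. The same holds on the left window, with $\nu_2$.

It remains to bound (2.3) outside the two windows. Let $u$ be an atom of $\mu_1$ and let $m=m(\tau_1)$, so that $2u<m$. By (2.4) and symmetry, it suffices to prove
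$$\lim_{V\to\infty}\limsup_{n\to\infty}\int_{|v|>V}\min\{\rho_u,\ \rho_u^2/\rho_m,\ \kappa\rho_u^2/\rho_1\}\,dv=0.\tag{2.8}$$
Write $z=v/(\kappa\ell)$ and consider four regions.

For $v\le0$, (2.7) gives $\rho_u\le e^{uv/2}$.

For $0\le z\le z_0$, with a small fixed $z_0>0$, (2.7) and $2u<m$ give $\rho_u^2/\rho_m\le e^{-cv}$.

For $z_0\le z\le1+\xi$ we have, uniformly,
$$\ln\rho_u=(E_\xi(z)+o(1))\ell^p,\qquad E_\xi(z)=\xi^p-|\xi-z|^p,$$
and likewise for $\rho_1$ with $E_1$. The function $E_1$ is concave, vanishes at $0$ and is positive on $(0,2)$. Hence
$$E_\xi(z)=\xi^pE_1(z/\xi)\le uE_1(z),\qquad 2E_\xi(z)-E_1(z)\le-(1-2u)E_1(z)\le-c.$$
So the integral of $\kappa\rho_u^2/\rho_1$ over this region tends to zero.

For $z\ge1+\xi$, the integral of $\rho_u$ equals $\kappa f_0(\xi\ell)^{-1}\int_{-\infty}^{-\ell}f_0=n^{\xi^p-1+o(1)}\to0$.

This proves (2.8). Thus $J_P$ and $J_G$ converge to their finite values for $F$, and the lemma follows. ∎

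Restricting the parameter set cannot increase a deficiency. Lemma 2 therefore gives
$$\liminf\delta_n\ge D_*(\theta)\quad(\sigma<1),\qquad\liminf\delta_n\ge\sup_{\theta'>0}D_*(\theta')\quad(\sigma\ge1).\tag{2.9}$$

### 2.3 Proof of Theorem 1. Upper bound

In this subsection and the next, $0<\theta<1$. The first lemma treats regions of high intensity. Its interpolation step is that of Carter [2].

**Lemma 3.** *There is a kernel $T$ on $[0,1]$ such that $e_T(\lambda)\le C_K\lambda(0)^{-1/10}$ for every $K$ and every positive $\lambda\in C^2[0,1]$ with $|\lambda'|,|\lambda''|\le K\lambda$.*

*Proof.* We may assume that $N=\lambda(0)$ is large. Suppose first that an integer $k\asymp N^{2/5}$ is given. Divide $[0,1]$ into equal bins $B_1,\dots,B_k$. Let $b_i$ equal $k$ at the midpoint of $B_i$ and $0$ at the other midpoints. Extend it linearly between midpoints, and by constants on the two outer half-bins.

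Each $b_i$ is a probability density and $\sum b_i=k$. Hence $S\varphi=\sum_i(\int_{B_i}\varphi)\,b_i$ is a contraction of $L_2$. By Taylor's formula,
$$\int(S\varphi-\varphi)^2\le Ck^{-3}\|\varphi\|_{C^2}^2.$$

From the Poisson bin counts one obtains $P_{S\lambda}$ by placing the points of $B_i$ independently with density $b_i$. From the Gaussian bin increments one obtains white noise with drift $2S\sqrt\lambda$ by applying $S$ and adding independent Gaussian noise with covariance $I-SS^*$. In both models, binning therefore costs at most $C(Nk^{-3})^{1/2}$.

To compare counts with increments we use [1, Theorem 4]. If $Z$ is Poisson with mean $\mu$ and $U'$ is independent and uniform on $[-1/2,1/2)$, then the squared Hellinger distance between the law of
$$2\operatorname{sgn}(Z+U')|Z+U'|^{1/2}$$
and $\mathcal N(\beta,1)$ is at most $C/\mu+(2\sqrt\mu-\beta)^2/2$. Since $Z$ is a function of this variable, the bound serves in both directions.

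In our case $\mu_i=\int_{B_i}\lambda\asymp N/k$ and $\beta_i=2\sqrt k\int_{B_i}\sqrt\lambda$, with $0\le\mu_i-\beta_i^2/4\le CNk^{-3}$. Summing over the bins, the total squared error is at most
$$C(Nk^{-3}+k^2/N+Nk^{-4})\le CN^{-1/5}.$$

It remains to choose $k$ from the data. In the Poisson case let $z=(\int\lambda)^{2/5}$, and let $\hat z$ be the total count to the power $2/5$. In the Gaussian case let $z=(2\int\sqrt\lambda)^{4/5}$ and $\hat z=|Y(1)-Y(0)|^{4/5}$. The inequality $|y^\alpha-1|\le|y-1|$, valid for $y\ge0$ and $0<\alpha<1$, gives $E|\hat z-z|\le CN^{-1/10}$.

With $U$ uniform on $[0,1]$, put $k=1+\lfloor z+U\rfloor$ and $\hat k=1+\lfloor\hat z+U\rfloor$. Then $P(\hat k\ne k)\le E|\hat z-z|$, and (2.2) completes the proof. ∎

We call the intervals $[j,j+1]$, $j\in\mathbb Z$, *cells*, and the translates of this kernel *cell kernels*. A kernel on the pair of lines is *local* if, for some integer $V$, it is the product of a kernel on the pair of half-lines $(-\infty,V]$ and the cell kernels on all remaining cells. Local kernels form a convex set.

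Let $\mathcal M_R(\theta)$ be the weakly compact set of measures in $\mathcal M(\theta)$ with mass in $[1,R]$. Put
$$D_R^*(\theta)=\inf_{T\text{ local}}\ \sup_{\mathcal M_R(\theta)^2}e_T,\qquad D^*(\theta)=\sup_RD_R^*(\theta).$$

For $\nu\in\mathcal M_R(\theta)$ we have $|\lambda_\nu'|,|\lambda_\nu''|\le\lambda_\nu$, and $\lambda_\nu(v)\ge e^{\theta v}$ for $v\ge0$. Let $e_T^V$ be the error of a local kernel restricted to $(-\infty,V]$, for large $V$. By Lemma 3,
$$e_T^V\le e_T\le e_T^V+Ce^{-\theta V/10}.\tag{2.10}$$
The map $\nu\mapsto\lambda_\nu$ is continuous into $L_1(-\infty,V)$. Hence, by (2.1) and (2.10), *the error of a local kernel is continuous on $\mathcal M_R(\theta)^2$.*

**Lemma 4.** *For every positive integer $M$,*
$$D(\theta)\le D^*_{e^M}(\theta)+C/M,\tag{2.11}$$
*where $C$ is uniform for $\theta$ bounded away from zero. Under A1, A2 and $\sigma<1$, also*
$$\limsup\delta_n\le D^*(\theta).\tag{2.12}$$

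*Proof.* Call a cell *empty* if its count, or its Gaussian increment, is at most zero. This has probability at most $1/\min\lambda$, the minimum being over the cell. It has probability at least $\Phi(-2)$ if $\lambda\le1$ on the cell.

For $\nu\in\mathcal M(\theta)$ define $v_0$ by $\lambda_\nu(v_0)=1$. Then $\lambda_\nu\le1$ to the left of $v_0$, and $\lambda_\nu(v)\ge e^{\theta(v-v_0)}$ to the right. So the position $\hat v$ of the rightmost empty cell satisfies $P(|\hat v-v_0|>y)\le Ce^{-cy}$.

Take $U$ uniform on $\{1,\dots,M\}$, and round both $v_0$ and $\hat v$ up to the grid $U+M\mathbb Z$. The results differ with probability at most $C/M$. Moving the origin to the rounded value of $v_0$ turns $\lambda_\nu$ into $\lambda_{\nu'}$ with $\nu'\in\mathcal M_{e^M}(\theta)$. Doing this on both lines and applying (2.2), we get (2.11).

For (2.12), we first replace the sample by the Poisson process with intensity $\lambda=nq$. By Le Cam's criterion [10, Proposition 1], their distance tends to zero if some density estimators satisfy $\sup\sqrt n\,EH^2(\hat q,q)\to0$.

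Take the histogram with bin width $n^{-1/3}$. By Lemma 1(a), its squared Hellinger bias is $O(n^{-2/3})$. A bin of probability $\pi_j$ contributes at most $\min(1/n,2\pi_j)$ to the stochastic error. Since $q(s)\le Ce^{-c|s|}$ by Lemma 1, the risk is $O(n^{-2/3}\ln n)$, and the criterion applies.

By Lemma 1, for large $n$ there is a unique $s_+>0$ with $\lambda(s_+)=1$, and $s_+\to\infty$ uniformly in $x$. Moreover,
$$\lambda(s)\ge ce^{c(s_+-s)}\quad(0\le s\le s_+),\qquad\lambda(s)\le e^{-c(s-s_+)}\quad(s\ge s_+).\tag{2.13}$$
Round $s_+$ down to a point $z$ of the random grid. As above, the first empty cell to the right of $0$ identifies $z$, except with probability at most $C/M$.

We have $1\le\lambda(z)\le R$, where $R=e^{KM}$. Fix $V$. By Lemma 1(c) and (2.13), the function $\lambda(z-v)$ on $v\le V$ is within $o(1)$ in $H$ of some $\lambda_\nu$ with $\nu\in\mathcal M_R(\theta)$, uniformly in $x$ and $U$. The left tail is treated in the same way.

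Apply to these two half-lines the restriction of a local kernel whose error is at most $D_R^*(\theta)+\varepsilon$. Apply cell kernels between them. By (2.1), (2.2), (2.13) and Lemma 3,
$$\limsup\delta_n\le D_R^*(\theta)+\varepsilon+C/M+Ce^{-cV}.$$
Letting $V\to\infty$, $\varepsilon\to0$ and $M\to\infty$ gives (2.12). ∎

### 2.4 Proof of Theorem 1. Coincidence of the bounds

We show that $D^*\le D_*$. The difficulty is that the limit experiments contain uncountably many mutually singular laws, so they have no finite approximations. We first identify the part of $\nu$ that can be recovered exactly. We then thin the observation slightly, so that the remaining parameters form a totally bounded set.

For $m=m(\nu)$ put
$$\nu^+=\begin{cases}\nu|_{(m/2,1]},&m>2\theta,\\ \nu,&m\le2\theta,\end{cases}\qquad \nu^-=\nu-\nu^+.$$
The map $\nu\mapsto\nu^+$ is Borel, and $m(\nu^+)=m$.

**Lemma 5.** *Under any prior on $\mathcal M_R(\theta)$, the measure $\nu^+$ is almost surely a measurable function of the observation.*

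*Proof.* Consider first the Poisson observation, with points $v_i$. By (2.6), Chebyshev's inequality and the Borel–Cantelli lemma,
$$m=\lim_{j\to\infty}j^{-1}\ln\#\{i:v_i\in[j,j+1]\}\quad\text{almost surely.}$$

Let $r\in[\theta,1]$, and let $\chi\in C[\theta,r]$ vanish on $[\theta,r/2)$. This condition is void if $r\le2\theta$. We claim that for every $k\ge1$ there is $\varphi_k\in C_c(k,\infty)$ with
$$\sup_{\theta\le u\le r}\Big|\int\varphi_k(v)e^{uv}dv-\chi(u)\Big|\le2^{-k},\qquad\int\varphi_k^2(v)e^{rv}dv\le2^{-k}.\tag{2.14}$$

Suppose not. Apply the Hahn–Banach theorem in $C[\theta,r]\times L_2(k,\infty)$ to the point $(\chi,0)$ and the subspace of pairs $(\int\varphi e^{uv}dv,\ \varphi e^{rv/2})$. We obtain a finite signed measure $\mu$ on $[\theta,r]$ such that
$$\int\chi\,d\mu\ne0,\qquad\lambda_\mu(v)e^{-rv/2}\in L_2(0,\infty).$$
For $\operatorname{Re}z>r$,
$$\int_0^\infty e^{-zv}\lambda_\mu(v)\,dv=\int\frac{\mu(du)}{z-u}.$$
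The left side is analytic for $\operatorname{Re}z>r/2$. By Stieltjes inversion, $\mu$ vanishes on $(r/2,r]$. Consequently $\lambda_\mu(v)e^{-rv/2}\to\mu(\{r/2\})$ as $v\to\infty$, and square integrability forces this limit to be zero. So $\mu$ is carried by $[\theta,r/2)$, which contradicts $\int\chi\,d\mu\ne0$. This proves (2.14).

If $m\le r$, the statistic $\sum_i\varphi_k(v_i)$ estimates $\int\chi\,d\nu$ with bias and variance at most $R2^{-k}$. It therefore converges to this integral almost surely. Take rational $r\in[\theta,1]$, together with $r=\min(2\theta,1)$, and for each $r$ a countable dense set of functions $\chi$. Then $m$ and the limits with $r\ge m$ determine $\nu^+$ measurably.

These limits do not change if the process is altered on finitely many cells. Given the Gaussian observation, apply the Gaussian-to-Poisson cell kernels on $[0,\infty)$. Their errors are summable, so the output can be coupled with the Poisson process to agree on all but finitely many cells. Hence $\nu^+$ is recovered in this case too. By Fubini's theorem, the auxiliary randomization can be fixed. ∎

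Call a nonempty set of the form $\{(\nu_1,\nu_2)\in\mathcal M_R(\theta)^2:\nu_1^+=\tau_1,\ \nu_2^+=\tau_2\}$ a *fibre*.

**Lemma 6.** *For every fibre and every $\varepsilon>0$, some local kernel has error at most $D_*(\theta)+\varepsilon$ on the whole fibre.*

*Proof.* We describe the construction on one line, writing $\tau=\tau_i$ and $m=m(\tau)$. Constants may depend on the fibre, and all estimates are uniform on it.

If $m\le2\theta$, then $\nu=\tau$ is known, and on this line we take $w=1$ and $\nu_\eta=\nu$ below. Let therefore $m>2\theta$. The measure $\nu^-$ lives on $[\theta,m/2]$ and has mass at most $R$. For small $\eta>0$, split the observation with the weight
$$w(v)=\min\{1,e^{-\eta v-\sqrt\eta}\}.$$

*The part $(1-w)\lambda_\nu$.* Its mass on $(-\infty,0]$ tends to zero as $\eta\to0$, so there we can ignore the data and simulate with zero intensity.

On $[0,\infty)$ we have $1-w\ge\sqrt\eta/2$ and $|w'|,|w''|\le\eta$. So Lemma 3 applies with an absolute constant $K$. Put $N_j=(1-w(j))\lambda_\tau(j)$. By (2.6), on the cell $[j,j+1]$,
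$$\lambda_{\nu^-}/\lambda_\tau\le r_j:=Ce^{-mj/4}.$$
On this cell we may use the cell kernel, or ignore the data and simulate with the known intensity $(1-w)\lambda_\tau$. The better choice has error at most
$$C\min\{N_j^{-1/10},\,N_j^{1/2}r_j\}\le Cr_j^{1/6}.$$
The right side is summable and does not depend on $\eta$. For each $j$, the left side tends to zero with $\eta$, because $N_j\to0$. By dominated convergence, this part can be converted on $(-\infty,V]$ with error $o(1)$ as $\eta\to0$, uniformly in $V$.

*The part $w\lambda_\nu$.* Let $\nu_\eta$ be $e^{-\sqrt\eta}$ times the image of $\nu$ under $u\mapsto\max(u-\eta,\theta)$. Then
$$|w\lambda_\nu-\lambda_{\nu_\eta}|\le\begin{cases}R\,(1-w+\sqrt\eta+\eta|v|)\,e^{\theta v},&v\le0,\\ R\,\eta v\,e^{\theta v},&v\ge0.\end{cases}$$
Since $m>2\theta$, (2.6) gives, as $\eta\to0$,
$$H^2(w\lambda_\nu,\lambda_{\nu_\eta})\le o(1)+C\eta^2\int_0^\infty\frac{v^2e^{(2\theta+\eta)v}}{\lambda_\tau(v)}\,dv\to0.\tag{2.15}$$

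Now fix a small $\eta<m/2-\theta$. In the decomposition $\nu_\eta=\tau_\eta+(\nu^-)_\eta$, we have $m(\tau_\eta)=m-\eta$, while the second term lives on $[\theta,m/2-\eta]$. The purpose of the thinning is the strict inequality
$$m/2-\eta<(m-\eta)/2.$$
It has two consequences. First, every finite set of pairs $(\nu_{1,\eta},\nu_{2,\eta})$ coming from the fibre is simple. Second, by (2.6),
$$\sup_\nu\int_V^\infty\big(\sqrt{\lambda_{\nu_\eta}}-\sqrt{\lambda_{\tau_\eta}}\big)^2\to0,\qquad V\to\infty.\tag{2.16}$$

By (2.16) and compactness on $(-\infty,V]$, the family of these pairs is totally bounded in $H$. Taking finite nets and using (2.1), we see that its deficiency is at most $D_*(\theta)$.

Its restriction to $(-\infty,V]$ has deficiency at most $D_*(\theta)+o(1)$ as $V\to\infty$. To see this, simulate the missing data with $\lambda_{\tau_\eta}$, apply a kernel for the whole lines, restrict the output, and use (2.16). By (2.15), the same kernel serves for $w\lambda_\nu$, with an additional error that is small when $\eta$ is small.

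Finally, merge the two converted parts on $(-\infty,V]$, and use cell kernels for the unsplit observation beyond $V$. This is a local kernel. Choosing first $\eta$ small and then $V$ large proves the lemma. ∎

We now join the kernels of different fibres. The continuous functions on $\mathcal M_R(\theta)^2$ that dominate the error of some local kernel form a convex set. It is disjoint from the open convex set of functions with maximum less than $D_R^*(\theta)$. Separating the two sets gives a prior $\pi$ such that
$$\int e_T\,d\pi\ge D_R^*(\theta)\quad\text{for all local }T.\tag{2.17}$$

The space $C(\mathcal M_R(\theta)^2)$ is separable. Choose local kernels $T_1,T_2,\dots$ whose errors are dense among the errors of all local kernels. By Lemma 6, for every fibre there is a first index $k$ such that $e_{T_k}<D_*(\theta)+2\varepsilon$ throughout the fibre.

This index is a universally measurable function of $(\nu_1^+,\nu_2^+)$. Indeed, the values for which a given $T_k$ fails form the image of a compact set under a Borel map, and hence an analytic set.

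By Lemma 5, under $\pi$ the index $k$ is almost surely a function of the observation. By martingale convergence, for some $V$ there is a finite-valued function $\hat k$ of the observation on the two half-lines $(-\infty,V]$ with $P(\hat k\ne k)\le\varepsilon$. The kernel $T_{\hat k}$ is local, and (2.2) gives
$$\int e_{T_{\hat k}}\,d\pi\le D_*(\theta)+3\varepsilon.$$
With (2.17), this proves $D^*\le D_*$.

Trivially $D_*\le D$, and (2.11) gives $D\le D^*$. Therefore
$$D_*(\theta)=D(\theta)=D^*(\theta),\qquad0<\theta<1.\tag{2.18}$$
Now (2.9) and (2.12) prove Theorem 1 for $\sigma<1$. For $\sigma\ge1$ it follows from (2.9), (2.18) and the relation $D(0+)=1$, which is proved next.

### 2.5 Proofs of Theorems 2 and 3

The function $D$ is nonincreasing because the parameter sets are nested. If $\theta\ge1/2$, every simple set has a single element, so $D(\theta)=0$ by (2.18). In the examples below, the intensity on the second line is fixed.

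*The limit at zero.* Fix $\gamma>0$ and an integer $k$. Put $u_i=\varepsilon^i$, and consider the intensities
$$e^v+\gamma\sum_{i=1}^k\omega_iu_ie^{u_iv},\qquad\omega\in\{0,1\}^k.$$
Restrict the first term to $(-\varepsilon^{-1/2},\infty)$, and the $i$-th term of the sum to $(-\varepsilon^{-i-1/2},-\varepsilon^{-i+1/2}]$. As $\varepsilon\to0$, this changes the intensity by $o(1)$ in $H$. Indeed, on $v<0$ the removed mass tends to zero, and
$$\int_0^\infty\Big(\sum_iu_ie^{u_iv}\Big)^2e^{-v}dv\to0.$$
The restricted terms have disjoint supports, and their masses tend to $\gamma\omega_i$. By sufficiency, $D(0+)$ is at least the corresponding deficiency between
$$\bigotimes_{i\le k}\operatorname{Poisson}(\gamma\omega_i)\qquad\text{and}\qquad\bigotimes_{i\le k}\mathcal N(2\sqrt\gamma\,\omega_i,1).$$

Under the uniform prior, the Bayes errors for one bit are $e^{-\gamma}/2$ and $\Phi(-\sqrt\gamma)$. The first is larger for small $\gamma$, and the second for large $\gamma$. Choose $\gamma$ so that the input experiment has the larger error $\beta_1$, and denote the smaller one by $\beta_2$.

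In the output experiment, the coordinatewise Bayes rule misclassifies a fraction $\beta_2+o_P(1)$ of the bits as $k\to\infty$. In the input experiment, every randomized rule misclassifies a fraction at least $\beta_1-o_P(1)$. This holds because the bits are independent given the data, and the average of their posterior Bayes errors tends to $\beta_1$.

Consider the event that the misclassified fraction exceeds $(\beta_1+\beta_2)/2$. Its probability tends to zero for the Bayes rule in the output experiment, and to one for every rule in the input experiment. So the deficiency tends to one, and $D(0+)=1$.

*Positivity and Theorem 3.* Let $0\le\theta<1/2$, and choose $\theta<u<m/2<1/2$. The intensities $\lambda_0=e^{mv}$ and $\lambda_1=e^{mv}+e^{uv}$ form a simple set. Give them the weights $1-\alpha$ and $\alpha$ in (2.3). Then $J_P(1/2)=J_G(1/2)$ and $J_G'(1/2)=0$. On the other hand,
$$J_P'(1/2)=\int\Big(\lambda_1-\lambda_0-\sqrt{\lambda_0\lambda_1}\,\ln\frac{\lambda_1}{\lambda_0}\Big)>0,$$
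because $\lambda_1>\lambda_0$ and $\sinh z>z$ for $z>0$. Differentiation under the integral is justified by concavity in $\alpha$.

Thus $J_P-J_G$ takes both signs. Hellinger transforms are continuous in total variation and cannot decrease under a kernel. So neither deficiency vanishes, and $D(\theta)>0$.

A pair of Gaussian measures with a common covariance has transform $e^{-\alpha(1-\alpha)A}$, $A\in[0,\infty]$. These binary experiments form a compact set for the Le Cam distance. The pair $\{P_{\lambda_0},P_{\lambda_1}\}$ is not in this set, since $J_P'(1/2)\ne0$. By Lemma 2 it is a limit of binary restrictions of $\mathcal E_n$. This proves Theorem 3.

*The inequality $D(\theta)<1$ for $\theta>0$.* In the proof of (2.11), take $M$ so large that the two grid points are identified with probability at least $3/4$. Take $V$ so large that the cell kernels beyond $V$ have total error at most $1/8$. Choose a finite $1/8$-net in $H$, of size $N$, for $\mathcal M_{e^M}(\theta)^2$ restricted to $(-\infty,V]$.

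After translating by the estimated grid points, use cell kernels beyond $V$. On $(-\infty,V]$, simulate from a uniformly chosen point of the net. For every parameter and every grid, a prescribed nearest point is chosen with probability $1/N$. Given this choice, the error averaged over the grid is at most $1/2$. Hence $D(\theta)\le1-1/(2N)$.

*Continuity.* Let $0<\theta<1$. By Section 2.2, $D_*(\theta)$ is a supremum over simple sets with finitely many atoms in $(\theta,1)$. Each of them is admissible for some $\theta'>\theta$. This gives right continuity.

Now let $\theta'\uparrow\theta$. The compact sets $\mathcal M_R(\theta')^2$ decrease to $\mathcal M_R(\theta)^2$, and the error of each local kernel is continuous on $\mathcal M_R(\theta/2)^2$. Hence $\limsup D_R^*(\theta')\le D_R^*(\theta)$. By (2.11) and (2.18),
$$\limsup_{\theta'\uparrow\theta}D(\theta')\le D(\theta)+C/M$$
for every $M$. This gives left continuity and completes the proofs. ∎
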